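# Learning with Optimal Offset Spaces for Matérn-Type Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel ridge regression (KRR) is often used with an unregularized offset, which may be a constant or may range over a finite dimensional space. We determine what an offset space of dimension $m$ can achieve. The setting is a bounded Lipschitz domain in $\mathbb R^d$ with $d\ge2$, a Matérn-type kernel of Sobolev order $s$, a sampling density bounded above and below, and target functions in the unit ball of $H^\beta$ with $\beta>s+\frac12$. We find the order, in both $m$ and the sample size $N$, of the smallest worst-case risk over all offset spaces and regularization parameters that do not depend on the responses. For $\beta\le 2s$ the minimax rate is reached if and only if $m\gtrsim N^{(d-1)/(2\beta+d)}$, so the size of the offset is governed by the dimension of the boundary. For $\beta>2s$ the threshold jumps to $N^{d/(2\beta+d)}$. We prove a corresponding law for interpolation at quasi-uniform nodes separated from the boundary. Both results extend to thin plate splines.

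**Keywords:** offset; kernel ridge regression; centered reproducing kernels; boundary effect; minimax optimal rate.

## 1 Introduction

Many kernel methods leave part of the model unregularized. Examples are the intercept in ridge regression, the polynomial part of a spline, and the trend in kriging. Wang, Guo and Wu [21] studied the constant offset through centered reproducing kernels. They showed that centering hardly changes the effective dimension, and that KRR with offset attains the minimax rate under a source condition with exponent in $[\frac12,1]$. They pointed out that any finite dimensional space can be separated from the kernel in the same way, and asked how its complexity should be balanced against the curse of dimensionality. This paper answers that question for Matérn-type kernels and Sobolev classes on Lipschitz domains of dimension at least two.

On a bounded domain, a source condition imposes boundary conditions as well as smoothness. For a kernel of Sobolev order $s$, it yields approximation orders up to $2s$ [18, 8], the saturation order of KRR [10]. A general smooth function violates the boundary conditions, and the order then drops to $s+\frac12$. This was found by Rice and Rosenblatt [15] for univariate smoothing splines and by Johnson [6, 7] for surface spline interpolation; see also [11].

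Several remedies are known. In one dimension one can add polynomials to a trigonometric series [4] or weaken the penalty near the end points [14]. In several dimensions one can place additional centers near the boundary [5]. KRR with unregularized features has recently been studied in [20], and KRR with a linear component in [2]. To our knowledge, it was not known how many unregularized functions are needed to remove the boundary effect, or how well one can do with fewer.

We make two contributions. (i) We construct offset spaces of any given dimension that reduce the boundary effect while keeping the algorithm stable. (ii) We prove that no offset space of the same dimension does better, up to a constant factor. It follows that, for $s+\frac12<\beta\le2s$, an offset space of bounded dimension never improves the rate. However, one whose dimension is a vanishing fraction of the effective dimension restores the minimax rate.

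Section 2 states the results. Section 3 studies the reproducing kernel inner product near the boundary, and Section 4 collects sampling estimates. The upper and lower bounds are proved in Sections 5 and 6. Section 7 discusses their scope.

## 2 Kernel ridge regression with an offset space

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain and let $s>d/2$ be real. We write $\langle\cdot,\cdot\rangle$ for the $L^2$ pairing, and $\|\cdot\|$, $\|\cdot\|_t$, $\|\cdot\|_{t,\mathbb R^d}$ for the norms of $L^2(\Omega)$, $H^t=H^t(\Omega)$, $H^t(\mathbb R^d)$.

We call $K$ a *Matérn-type kernel of order $s$* if it is the restriction to $\Omega\times\Omega$ of the kernel of a real symmetric pseudodifferential operator $\mathcal K=k(x,D)$ on $\mathbb R^d$ such that
$$|\partial_x^{\alpha'}\partial_\xi^\alpha k(x,\xi)|\le C_{\alpha,\alpha'}(1+|\xi|)^{-2s-|\alpha|},\qquad \langle\mathcal K\nu,\nu\rangle\ge c\|\nu\|_{-s,\mathbb R^d}^2. \tag{1}$$
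Every Matérn kernel qualifies, including the Laplace kernel. Stationarity is not required. The reproducing kernel Hilbert space $\mathcal H_K$ equals $H^s$ with an equivalent norm.

Given inputs $\mathbf x=(x_1,\dots,x_N)$ in $\Omega$, put $\langle u,w\rangle_{\mathbf x}=\frac1N\sum_iu(x_i)w(x_i)$. An *offset space* is a finite dimensional space $V\subset C(\overline\Omega)$ on which $\|\cdot\|_{\mathbf x}$ is a norm. KRR with offset space $V$ returns $f_{V,\lambda}=g+v$, where
$$(g,v)=\arg\min_{g\in\mathcal H_K,\ v\in V}\Big\{\frac1N\sum_{i=1}^N\big(g(x_i)+v(x_i)-y_i\big)^2+\lambda\|g\|_K^2\Big\}. \tag{2}$$
For $\lambda=0$ we minimize $\|g\|_K$ subject to interpolation. Let $S_\lambda$ be the map $\mathbf y\mapsto f_{\{0\},\lambda}$. When a linear estimator is applied to a function, it acts on the values at $\mathbf x$.

**Proposition 2.1.** *The map $\mathbf y\mapsto f_{V,\lambda}$ is linear and differs from $S_\lambda$ by an operator of rank at most $\dim V$.*

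*Proof.* For fixed $v$ the best $g$ is $S_\lambda(\mathbf y-v)$. The remaining objective is a positive definite quadratic form in $(y_i-v(x_i))_i$. Hence the optimal $v$ is linear in $\mathbf y$, and $f_{V,\lambda}=S_\lambda\mathbf y+(v-S_\lambda v)$. □

Suppose $y_i=f(x_i)+\varepsilon_i$. Given $\mathbf x$, the errors are centered and uncorrelated, with variance $\sigma^2>0$. The worst-case risk is
$$\mathcal R(V,\lambda)=\sup_{\|f\|_\beta\le1}\mathbb E\big[\|f_{V,\lambda}-f\|^2\,\big|\,\mathbf x\big].$$
Constants implied by $\lesssim$ and $\asymp$ may depend on $\Omega,K,\beta,\sigma$ and the design constants below, but not on $N$, $m$, $\lambda$ or $V$.

**Theorem 2.2.** *Let $K$ be a Matérn-type kernel of order $s$ and let $\beta>s+\frac12$. Let the $x_i$ be independent, with a common density bounded above and away from zero on $\Omega$. For large $N$, with probability at least $1-1/N$, we have for all $m\ge1$*
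$$\inf_{\dim V\le m,\ \lambda>0}\mathcal R(V,\lambda)\asymp\Phi(N,m),$$
*where*
$$\Phi(N,m)=N^{-\frac{2\beta}{2\beta+d}}+N^{-\frac{2s+1}{2s+1+d}}\,m^{-\frac{d(2\beta-2s-1)}{(d-1)(2s+1+d)}}+\mathbf 1_{\{\beta>2s\}}N^{-\frac{4s}{4s+d}}\,m^{-\frac{2\beta-4s}{4s+d}}.$$
*The upper bound is attained by $V$ and $\lambda$ that do not depend on the sample. The lower bound allows them to depend on $\mathbf x$. It holds for every linear estimator that differs from some $S_\lambda$ by an operator of rank at most $m$.*

Comparing the three terms gives the required dimension.

**Corollary 2.3.** *Under the same assumptions, the minimax order $N^{-2\beta/(2\beta+d)}$ is attainable with an offset space of dimension at most $m$ if and only if*

*(i) $m\gtrsim N^{(d-1)/(2\beta+d)}$, when $s+\frac12<\beta\le2s$;*

*(ii) $m\gtrsim N^{d/(2\beta+d)}$, when $\beta>2s$.*

The rate comes from the optimal bias at resolution $h=\lambda^{1/(2s)}$. Define
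$$b_m(h)=h^\beta+h^{s+1/2}m^{-\gamma}+\mathbf 1_{\{\beta>2s\}}h^{2s}m^{-\gamma'},\qquad \gamma=\frac{\beta-s-\frac12}{d-1},\quad \gamma'=\frac{\beta-2s}{d}.$$
Balance the square of each term against $1/(Nh^d)$ and take the smallest resulting $h$. This gives
$$\Phi(N,m)\asymp\min_{h>0}\Big\{b_m(h)^2+\frac1{Nh^d}\Big\}, \tag{3}$$
and the order of the minimum is attained at some $h\in[N^{-1/(2s+1+d)},N^{-1/(2\beta+d)}]$.

The same function $b_m$ governs interpolation of exact data.

**Theorem 2.4.** *Let $K$ and $\beta$ be as above, let $y_i=f(x_i)$, and fix $\theta>0$. Suppose the closed balls $\overline B(x_i,h_0)$ cover $\Omega$, while the balls $B(x_i,\theta h_0)$ are disjoint and contained in $\Omega$. Then $h_0\asymp N^{-1/d}$, and for large $N$ and all $m\ge1$,*
$$\inf_{\dim V\le m}\ \sup_{\|f\|_\beta\le1}\|f_{V,0}-f\|\asymp b_m(N^{-1/d}).$$
*In particular, for $s+\frac12<\beta\le2s$, the order $N^{-\beta/d}$ is attainable if and only if $m\gtrsim N^{(d-1)/d}$.*

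**Remark.** Section 5.3 extends both theorems to offset spaces required to contain the constants, and to thin plate splines. For the planar thin plate spline ($d=s=2$) and $\beta=4$, the best risk with bounded $m$ has order $N^{-5/7}$. To reach $N^{-4/5}$, it is necessary and sufficient to have $m\gtrsim N^{1/10}$.

## 3 Reproducing kernels near the boundary

Let $E$ be Stein's extension operator, which is bounded from $H^t$ to $H^t(\mathbb R^d)$ for every $t\ge0$. Put
$$[u]_h^2=\|u\|^2+h^{2s}\|u\|_K^2,\qquad \mathcal B_h(f)=\sup_{0\ne e\in H^s}\frac{h^{2s}\langle f,e\rangle_K}{[e]_h}.$$
The Sobolev interpolation inequalities give
$$h^t\|u\|_t\lesssim[u]_h\quad(0\le t\le s),\qquad \|u\|_\infty\lesssim h^{-d/2}[u]_h. \tag{4}$$

We use the following facts about pseudodifferential operators [19, Chapter VI]. An operator of order $a$ maps $H^t(\mathbb R^d)$ to $H^{t-a}(\mathbb R^d)$ and is smoothing between separated sets. The commutator of operators of orders $a$ and $a'$ has order $a+a'-1$. The kernel of $\mathcal K$ satisfies
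$$|\partial_{x,y}^\alpha K(x,y)|\lesssim|x-y|^{2s-d-|\alpha|-L}\qquad(x\ne y) \tag{5}$$
whenever $L\ge0$ and the exponent is negative. By Beals' theorem [1], an operator of order zero that is invertible on $L^2$ has a pseudodifferential inverse of order zero. Hence $\mathcal K^{-1}$ is a pseudodifferential operator of order $2s$.

We identify the dual of $H^s$ with the distributions $\nu\in H^{-s}(\mathbb R^d)$ that annihilate all functions vanishing on $\Omega$. For such $\nu$,
$$\langle\mathcal K\nu,e\rangle_K=\nu(e),\qquad \|\mathcal K\nu\|_K^2=\langle\mathcal K\nu,\nu\rangle\asymp\|\nu\|_{-s,\mathbb R^d}^2. \tag{6}$$
Restriction to $\Omega$ is understood here and below. The integral operator $L_K$ on $L^2(\Omega)$ therefore satisfies
$$\langle L_Kg,e\rangle_K=\langle g,e\rangle,\qquad \|L_Kg\|_{2s}\lesssim\|g\|. \tag{7}$$

### 3.1 Upper estimates

The first lemma gains half a derivative without boundary conditions. Its proof adapts the method of inward translations of Savaré [17], used for the fractional Laplacian in [3].

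**Lemma 3.1.** *For $w\in H^{s+1}$ let $A(w)=(\|w\|_s\|w\|_{s+1})^{1/2}$. Then, for all $h>0$ and $e\in H^s$,*
$$|\langle w,e\rangle_K|\lesssim h^{1/2-s}A(w)[e]_h.$$

*Proof.* For $h$ bounded below this is the Cauchy–Schwarz inequality, so let $h$ be small. Put $\mu=\langle w,\cdot\rangle_K$. Cover $\overline\Omega$ by finitely many balls $B$, each having $d$ linearly independent unit vectors $v$ such that $(\Omega\cap2B)+\tau v\subset\Omega$ for small $\tau\ge0$.

Fix $B$ and $v$. Take $\chi\in C_c^\infty(2B)$ with $0\le\chi\le1$ and $\chi=1$ on $\frac32B$. The flow $\Psi_\tau$ of $Z=\chi\,v\cdot\nabla$ maps $\Omega$ into $\Omega$ for small $\tau\ge0$. Thus $\mu_\tau(U)=\mu(U\circ\Psi_\tau)$ belongs to the dual of $H^s$.

For a Schwartz function $\nu$, with $\nu_\tau$ defined in the same way,
$$\frac{d}{d\tau}\langle\mathcal K\nu_\tau,\nu_\tau\rangle=\big\langle([Z,\mathcal K]-\mathcal K\operatorname{div}Z)\nu_\tau,\nu_\tau\big\rangle\lesssim\langle\mathcal K\nu_\tau,\nu_\tau\rangle,$$
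because the operator in the middle has order $-2s$. By Gronwall's inequality and density, $\langle\mathcal K\mu_\tau,\mu_\tau\rangle\le(1+C\tau)\langle\mathcal K\mu,\mu\rangle$. Since $\mathcal K\mu=Ew$ on $\Omega$,
$$\langle\mathcal K(\mu_\tau-\mu),\mu_\tau-\mu\rangle=\langle\mathcal K\mu_\tau,\mu_\tau\rangle-\langle\mathcal K\mu,\mu\rangle-2\mu\big((Ew)\circ\Psi_\tau-Ew\big)\lesssim\tau A(w)^2.$$

Let $\psi\in C_c^\infty(B)$. On functions supported in $B$, composition with $\Psi_\tau$ is translation by $\tau v$. Translating $\psi$ changes it by $O(\tau)$ in every $C^k$ norm. With $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$, we obtain
$$\int|e^{i\tau v\cdot\xi}-1|^2\,|\widehat{\psi\mu}(\xi)|^2\langle\xi\rangle^{-2s}d\xi\lesssim\tau A(w)^2.$$
Average over $0<\tau<h$, sum over the $d$ directions, and use $\|\mu\|_{-s,\mathbb R^d}\lesssim A(w)$. This yields
$$\int\min\{1,h^2\langle\xi\rangle^2\}\,|\widehat{\psi\mu}(\xi)|^2\langle\xi\rangle^{-2s}d\xi\lesssim hA(w)^2.$$
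Therefore $|\mu(\psi Ee)|\lesssim h^{1/2}A(w)(\|e\|_s+h^{-1}\|e\|_{s-1})$. Since $s>1$, a partition of unity and (4) finish the proof. □

The next result shows that the boundary part of the inner product is close to a form of low rank. The grading in its proof is in the spirit of boundary concentrated finite elements [9].

**Theorem 3.2.** *Let $\beta>s+\frac12$. There are a linear map $f\mapsto G_f$ from $H^\beta$ to the dual of $H^s$ and, for each integer $n\ge0$, a bilinear form $\ell_n$ of rank at most $n$ such that*
$$|\langle f,e\rangle_K-\langle G_f,e\rangle-\ell_n(f,e)|\lesssim(n+1)^{-\gamma}h^{1/2-s}\|f\|_\beta[e]_h \tag{8}$$
*for all $h>0$ and $e\in H^s$. If $\beta\le2s$, then $|\langle G_f,e\rangle|\lesssim\|f\|_\beta\|e\|_{2s-\beta}$. If $\beta>2s$, then $\|G_f\|_{\beta-2s}\lesssim\|f\|_\beta$.*

*Proof.* Let $\|f\|_\beta=1$ and $\delta=\beta-s-\frac12$. Fix an integer $M>2s+2d\delta$. Take a compactly supported orthonormal wavelet basis $\{\psi_{jk}\}_{j\ge0}$ of class $C^M$ with $M$ vanishing moments, where level $0$ also contains the scaling functions. Each $\psi_{jk}$ is supported in a cube $Q_{jk}$ of side comparable to $2^{-j}$. For $|t|<M$ we have [12]
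$$\Big\|\sum g_{jk}\psi_{jk}\Big\|_{t,\mathbb R^d}^2\asymp\sum2^{2jt}g_{jk}^2.$$

Expand $\mathcal K^{-1}Ef=\sum g_{jk}\psi_{jk}$ in $H^{\beta-2s}(\mathbb R^d)$. Let $G_f$ be the sum of the terms with $Q_{jk}\subset\Omega$. It has the stated bounds, and $\langle\mathcal KG_f,e\rangle_K=\langle G_f,e\rangle$ by (6).

Let $w$ be the image under $\mathcal K$ of any sum of terms of level $j$. Then $\|w\|_t\lesssim2^{j(t-\beta)}$ for $t=s,s+1$, so
$$A(w)\lesssim2^{-j\delta}. \tag{9}$$
Suppose all the cubes involved have distance at least $2^{-j}R$ from $\Omega$, where $R\ge1$. The vanishing moments and (5) give, for $x\in\Omega$,
$$|\partial^\alpha\mathcal K\psi_{jk}(x)|\lesssim2^{j(d/2-2s+|\alpha|)}\big(2^j\operatorname{dist}(x,Q_{jk})\big)^{2s-d-M}.$$
For the scaling functions this follows from (5) with $L=M$. Schur's test gives $\|w\|_t\lesssim2^{j(t-\beta)}R^{2s-M}$ for integers $t\ge0$. By interpolation,
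$$A(w)\lesssim2^{-j\delta}R^{2s-M}. \tag{10}$$

Fix $J\ge0$ and put $R_j=2^{(J-j)/(2d)}$. Retain the indices with $j\le J$, $Q_{jk}\not\subset\Omega$ and $\operatorname{dist}(Q_{jk},\Omega)<2^{-j}R_j$. These cubes lie within distance $2^{-j}R_j$ of $\partial\Omega$. Since $d\ge2$, their number is at most
$$C\sum_{j\le J}2^{j(d-1)}R_j^d\le C'2^{J(d-1)}.$$
Choose the largest $J$ with $C'2^{J(d-1)}\le n$. Let $\ell_n(f,e)$ be the sum of $g_{jk}\langle\mathcal K\psi_{jk},e\rangle_K$ over the retained indices. Apply Lemma 3.1 to the remaining terms, one level at a time. By (9) and (10), the sum of the resulting factors $A(w)$ is at most a constant times
$$\sum_{j>J}2^{-j\delta}+\sum_{j\le J}2^{-j\delta}R_j^{2s-M}\lesssim2^{-J\delta}\lesssim(n+1)^{-\gamma}.$$
If $n<C'$, take $\ell_n=0$ and use (9) alone. □

### 3.2 Lower estimates

We now construct an interior and a boundary family of test functions. We call $f$ *normalized* if $\|f\|_{0,\mathbb R^d}=1$.

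**Lemma 3.3.** *There are $r_0>0$, a ball $B_0$ with closure in $\Omega$, and a constant directional derivative $\partial$ with the following property. For $0<r\le r_0$ there are spaces $\mathcal I_r\subset C_c^\infty(B_0)$ and $\mathcal J_r\subset C_c^\infty(\mathbb R^d)$ with*
$$\dim\mathcal I_r\asymp r^{-d},\qquad\dim\mathcal J_r\asymp r^{-(d-1)}.$$
*Their normalized elements satisfy $\|f\|_{t,\mathbb R^d}\le C_tr^{-t}$ for $t\ge0$. Moreover,*

*(i) $\|f\|_{-s,\mathbb R^d}\lesssim r^s$ and $\|f\|_K\gtrsim r^{-s}$ for normalized $f\in\mathcal I_r$;*

*(ii) $\langle f,\partial f\rangle_K\gtrsim r^{-2s-1}$ for normalized $f\in\mathcal J_r$.*

*Proof.* Fix a normalized $\varphi=\Delta^k\varphi_0$, where $\varphi_0\in C_c^\infty(B(0,1))$ and $2k\ge s$. Put $\varphi_z(x)=r^{-d/2}\varphi((x-z)/r)$. A normalized combination of such bumps with disjoint supports satisfies $\|f\|_{t,\mathbb R^d}\lesssim r^{-t}$ for integers $t\ge0$ and for $t=-2k$. By interpolation this holds for all $t\ge-2k$.

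Let $\mathcal I_r$ be spanned by a packing of bumps in $B_0$. Then (i) follows from $1=\|f\|^2\le\|f\|_{-s,\mathbb R^d}\|f\|_s$.

For (ii), take a cylinder in which $\Omega=\{x_d<\zeta(x')\}$ in suitable coordinates, with $\zeta$ Lipschitz. Let $\partial=\partial/\partial x_d$. Choose $n\asymp r^{-(d-1)}$ points $z_l'$ in the inner half of its base, at mutual distance at least $2r$. Let $\varphi_{l,t}$ be the bump centered at $(z_l',\zeta(z_l')+t)$.

For a suitable constant $C$, this bump lies inside $\Omega$ at $t=-Cr$ and outside $\Omega$ at $t=Cr$. Over this interval, $\|\varphi_{l,t}\|_K^2$ falls from order $r^{-2s}$ to zero. Its derivative is $-2\langle\varphi_{l,t},\partial\varphi_{l,t}\rangle_K$. By the mean value theorem there is $t_l$ with
$$\langle\varphi_{l,t_l},\partial\varphi_{l,t_l}\rangle_K\gtrsim r^{-2s-1}.$$

The functions $\varphi_{l,t_l}$ are orthonormal in $L^2(\mathbb R^d)$. On their span, the quadratic form $\langle f,\partial f\rangle_K$ has trace $\gtrsim nr^{-2s-1}$ and norm $\lesssim r^{-2s-1}$. Hence a fixed proportion of its eigenvalues are $\gtrsim r^{-2s-1}$. Let $\mathcal J_r$ be spanned by the corresponding eigenvectors. □

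The next estimate rests on an identity of Rellich–Pohozaev type; compare [16].

**Theorem 3.4.** *If $r_0$ is small enough and $0<h\le r\le r_0$, then every normalized $f\in\mathcal J_r$ satisfies $\mathcal B_h(f)\gtrsim(h/r)^{s+1/2}$.*

*Proof.* Put $\lambda=h^{2s}$, $g=(L_K+\lambda)^{-1}f$, $u=L_Kg$ and $e=f-u=\lambda g$. By (7),
$$\lambda\langle f,w\rangle_K=\langle e,w\rangle+\lambda\langle e,w\rangle_K\qquad(w\in H^s),$$
so $\mathcal B_h(f)=[e]_h$. Also $\|u\|_K\le\|f\|_K$, and
$$\langle f,\partial f\rangle_K=\langle e,\partial f\rangle_K+\langle g,\partial e\rangle+\langle g,\partial u\rangle.$$
Extend $g$ by zero. Since $\partial$ is antisymmetric and $\mathcal K$ is symmetric,
$$|\langle g,\partial u\rangle|=\tfrac12|\langle g,[\partial,\mathcal K]g\rangle|\lesssim\|g\|_{-s,\mathbb R^d}^2\asymp\|u\|_K^2\lesssim r^{-2s}.$$
Using (4) for the other two terms, we get
$$r^{-2s-1}\lesssim h^{-s}r^{-s-1}\mathcal B_h(f)+h^{-2s-1}\mathcal B_h(f)^2+r^{-2s}.$$
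The last term can be absorbed when $r_0$ is small. Thus $\mathcal B_h(f)\gtrsim\min\{(h/r)^s,(h/r)^{s+1/2}\}$, which is the claim. □

## 4 Useful preliminary lemmas

We call the inputs *well spread at scale $h_0\le1$* if
$$\#\{i:|x_i-z|\le h_0\}\asymp Nh_0^d\qquad\text{for all }z\in\Omega.$$

**Lemma 4.1.** *The inputs in Theorem 2.4 are well spread at scale $h_0$. For large $N$, those in Theorem 2.2 are well spread at a scale $h_0\asymp(\log N/N)^{1/d}$ with probability at least $1-1/N$.*

*Proof.* The first assertion is a volume count. For the second, note that $|B(z,t)\cap\Omega|\asymp t^d$ for $z\in\Omega$ and $t\le1$. Apply the Chernoff bounds to the balls of radii $h_0/2$ and $3h_0/2$ about an $h_0/2$-net of $\Omega$. A union bound suffices when $Nh_0^d$ is a large multiple of $\log N$. □

From now on the inputs are fixed and well spread. Fix also $t_*\in(d/2,s)$, and note that $t_*>1$. The following sampling inequalities are of a standard kind [13].

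**Lemma 4.2.** *For $h\ge h_0$ and $u\in H^s$,*
$$\|u\|\lesssim\|u\|_{\mathbf x}+h^s\|u\|_s,\qquad \|u\|_{\mathbf x}\lesssim\|u\|+h^{t_*}\|u\|_{t_*}.$$
*Consequently $\|u\|_{\mathbf x}^2+h^{2s}\|u\|_K^2\asymp[u]_h^2$.*

*Proof.* It suffices to prove the two inequalities for $h=h_0$. Put $U=Eu$ and $\omega(z)=\sup_{|x-z|\le h_0}|U(x)-U(z)|$. At unit scale, the Poincaré and Sobolev inequalities bound $\omega(z)$ by $C\|\chi(\cdot-z)\nabla U\|_{t_*-1,\mathbb R^d}$, where $\chi$ is a fixed cutoff. Integrating the square in $z$ by Plancherel's theorem and rescaling gives
$$\|\omega\|\lesssim h_0\|u\|_1+h_0^{t_*}\|u\|_{t_*}.$$
Now use $|u(z)-u(x_i)|\le\omega(z)$ on $\Omega\cap B(x_i,h_0)$, integrate squares, and sum over $i$. We obtain $\|u\|\lesssim\|u\|_{\mathbf x}+\|\omega\|$ and $\|u\|_{\mathbf x}\lesssim\|u\|+\|\omega\|$. By interpolation, $\|\omega\|\le\epsilon\|u\|+C_\epsilon h_0^s\|u\|_s$ and $\|\omega\|\lesssim\|u\|+h_0^{t_*}\|u\|_{t_*}$. Both inequalities follow. □

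## 5 Error analysis for a well chosen offset space

If $V\subset\mathcal H_K$ and $P_V$ is the $K$-orthogonal projection onto $V$, then (2) minimizes
$$\|u-\mathbf y\|_{\mathbf x}^2+\lambda\|(I-P_V)u\|_K^2.$$
The bias is therefore determined by $(I-P_V)f$. We must control this particular projection, and we must also make sure that the sample determines the elements of $V$ stably.

### 5.1 Construction of the offset space

Fix a small $h>0$ and put $t_j=2^jh$ for $j\ge0$. Let $\mathcal H_j$ be spanned by the eigenfunctions of $L_K$ with eigenvalues in $(t_j^{2s},t_{j+1}^{2s}]$. Put $\mathcal H_{\rm lo}=\bigoplus_j\mathcal H_j$. Let $\mathcal H_{\rm hi}$ be its orthogonal complement in $\mathcal H_K$, and let $\Pi$ be the orthogonal projection onto $\mathcal H_{\rm hi}$. These decompositions are also orthogonal in $L^2$, and
$$t_j^s\|e\|_K\le\|e\|\le2^st_j^s\|e\|_K\quad(e\in\mathcal H_j),\qquad \|e\|\le h^s\|e\|_K\quad(e\in\mathcal H_{\rm hi}). \tag{11}$$
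By (4), $\|e\|_\infty^2\lesssim t_j^{-d}\|e\|^2$ on $\mathcal H_j$. This implies $\dim\mathcal H_j\lesssim t_j^{-d}$.

**Lemma 5.1.** *There is a subspace $W\subset\mathcal H_{\rm lo}$ of codimension at most $m$ such that the $K$-orthogonal projection $p$ of any $f\in H^\beta$ onto $W$ satisfies*
$$h^{2s}\|L_K^{-1}p\|\lesssim b_m(h)\|f\|_\beta.$$

*Proof.* Let $\|f\|_\beta=1$. We construct $W=\bigoplus_jW_j$, with $W_j\subset\mathcal H_j$ independent of $f$, such that
$$h^{2s}|\langle f,e\rangle_K|\lesssim b_m(h)\|e\|\qquad(e\in W). \tag{12}$$
This suffices. Indeed, by (11), the $K$-orthogonal projection $e'$ of $e\in\mathcal H_{\rm lo}$ onto $W$ satisfies $\|e'\|\le2^s\|e\|$, and $\langle L_K^{-1}p,e\rangle=\langle p,e\rangle_K=\langle f,e'\rangle_K$.

Choose $\epsilon>0$ with $\epsilon\gamma<s-\frac12$. Put $n_j=\lfloor cm2^{-\epsilon j}\rfloor$, with $c$ so small that $\sum_jn_j\le m/3$. We require that $\ell_{n_j}(\cdot,e_j)=0$ for $e_j\in W_j$, which imposes at most $n_j$ linear conditions. For $e=\sum_je_j\in W$, apply (8) to $e_j$ at scale $t_j$. Since $[e_j]_{t_j}\lesssim\|e_j\|$,
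$$|\langle f,e\rangle_K-\langle G_f,e\rangle|\lesssim\sum_jm^{-\gamma}2^{\epsilon\gamma j}t_j^{1/2-s}\|e_j\|\lesssim m^{-\gamma}h^{1/2-s}\|e\|.$$
If $\beta\le2s$, then $|\langle G_f,e\rangle|\lesssim\|e\|_{2s-\beta}\lesssim h^{\beta-2s}\|e\|$, and (12) follows.

Suppose $\beta>2s$, and fix $0<\eta<\min\{s,\beta-2s\}$. For $e_j\in\mathcal H_j$ we have
$$|\langle g,e_j\rangle|\lesssim t_j^\eta\|g\|_\eta\|e_j\|.$$
This is clear with $0$ or $s$ in place of $\eta$, and follows by interpolation. Truncated wavelet expansions provide spaces $Z_n$ of dimension at most $n$ that approximate the unit ball of $H^{\beta-2s}$ in $H^\eta$ with error $\lesssim(n+1)^{\eta/d-\gamma'}$.

If $t_j^{-d}\le c_1m$, set $W_j=\{0\}$. For small $c_1$ this costs at most $m/3$ dimensions. For the other $j$, require in addition that $W_j$ be $L^2$-orthogonal to $Z_{n_j'}$, where
$$n_j'=\lfloor c_2m(mt_j^d)^{\epsilon'}\rfloor,\qquad0<\epsilon'\gamma'<\eta/d.$$
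Here $mt_j^d<1/c_1$, so $\sum n_j'\le m/3$ for small $c_2$. Then
$$|\langle G_f,e\rangle|\lesssim m^{-\gamma'}\sum_{j:\,mt_j^d<1/c_1}(mt_j^d)^{\eta/d-\epsilon'(\gamma'-\eta/d)}\|e_j\|\lesssim m^{-\gamma'}\|e\|.$$
This proves (12). □

The boundary effect also has a component in $\mathcal H_{\rm hi}$. Leaving that component unregularized on its own could make the estimator unstable. The next lemma allows us to infer it from the low frequencies.

**Lemma 5.2.** *For small $h$ there is a linear map $\Gamma:\mathcal H_K\to\mathcal H_{\rm hi}$ that is the identity on $\mathcal H_{\rm hi}$ and satisfies $\|\Gamma u\|_K\le C_th^{t-s}\|u\|_t$ for every $t\ge s$.*

*Proof.* Let $Ju$ be the restriction to $\Omega$ of the part of $Eu$ with frequencies $|\xi|\le1/(Mh)$. If $Mh\le1$, then
$$\|Ju\|_K\lesssim(Mh)^{-s}\|u\|,\qquad\|u-Ju\|_K\lesssim(Mh)^{t-s}\|u\|_t.$$
By (11), we can fix $M$ so large that $\Pi J$ has norm at most $\frac12$ on $\mathcal H_{\rm hi}$. Take $\Gamma=(I-\Pi J)^{-1}\Pi(I-J)$, with the inverse formed on $\mathcal H_{\rm hi}$. □

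Let $V_{\rm lo}$ be the $K$-orthogonal complement of $W$ in $\mathcal H_{\rm lo}$. Our offset space is
$$V=(I-\Gamma)V_{\rm lo}. \tag{13}$$
It has dimension at most $m$ and does not depend on the sample.

### 5.2 Bounding total error

Define
$$\mathcal E(u,w)=\langle u,w\rangle_{\mathbf x}+h^{2s}\langle(I-P_V)u,w\rangle_K.$$

**Proposition 5.3.** *There is a constant $C_1$ such that, for small $h\ge C_1h_0$,*
$$[u]_h^2\lesssim\mathcal E(u,u)\quad(u\in H^s),\qquad\mathcal B_h\big((I-P_V)f\big)\lesssim b_m(h)\|f\|_\beta\quad(f\in H^\beta).$$
*In particular, $\|\cdot\|_{\mathbf x}$ is a norm on $V$.*

*Proof.* Write $u=(a-\Gamma a)+w$, with $a\in V_{\rm lo}$ and $w=(I-P_V)u$. Then $a=(I-\Pi)(u-w)$, so $\|a\|_K\le h^{-s}\|u\|+\|w\|_K$. Since $\Gamma$ is bounded on $\mathcal H_K$, we get $[u]_h\lesssim\|u\|+h^s\|w\|_K$. Lemma 4.2 now gives
$$[u]_h\lesssim\|u\|_{\mathbf x}+(h_0/h)^s[u]_h+h^s\|w\|_K.$$
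For large $C_1$ the middle term can be absorbed. This proves the first bound.

Next write $f=p+a+z$, with $p\in W$, $a\in V_{\rm lo}$ and $z\in\mathcal H_{\rm hi}$. Since $\Gamma z=z$,
$$f-(a-\Gamma a)=p+\Gamma(f-p).$$
The function $p$ is $K$-orthogonal to $V$. Therefore $(I-P_V)f=p+(I-P_V)\Gamma(f-p)$. By (7) and Lemma 5.2,
$$\mathcal B_h\big((I-P_V)f\big)\le h^{2s}\|L_K^{-1}p\|+h^s\|\Gamma f\|_K+h^s\|\Gamma p\|_K\lesssim h^{2s}\|L_K^{-1}p\|+h^\beta\|f\|_\beta.$$
Lemma 5.1 completes the proof. □

*Proof of the upper bound in Theorem 2.2.* Take $h$ as described after (3), and put $\lambda=h^{2s}$. For large $N$ it satisfies the conditions of Proposition 5.3, uniformly in $m$. The estimator is characterized by $\mathcal E(f_{V,\lambda},w)=\langle\mathbf y,w\rangle_{\mathbf x}$ for all $w\in H^s$. Its bias $e=f-\mathbb E[f_{V,\lambda}|\mathbf x]$ therefore satisfies
$$\mathcal E(e,e)=h^{2s}\langle(I-P_V)f,e\rangle_K. \tag{14}$$
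By Proposition 5.3, $\|e\|\le[e]_h\lesssim b_m(h)\|f\|_\beta$.

Let $k_i$ represent evaluation at $x_i$ in the inner product $\mathcal E$. By (4) and Proposition 5.3, $\mathcal E(k_i,k_i)\lesssim h^{-d}$. The noise contributes $u=\frac1N\sum_i\varepsilon_ik_i$ to the estimator, and
$$\mathbb E[\|u\|^2|\mathbf x]\lesssim\frac{\sigma^2}{N^2}\sum_i\mathcal E(k_i,k_i)\lesssim\frac1{Nh^d}.$$
The bound follows from (3). □

*Proof of the upper bound in Theorem 2.4.* Take $h=C_1h_0$. The error $e=f-f_{V,0}$ vanishes at the nodes, and minimality gives $\langle(I-P_V)f_{V,0},e\rangle_K=0$. Thus (14) holds again, and $\|e\|\lesssim b_m(h)\|f\|_\beta$. □

### 5.3 Prescribed offsets and centered kernels

Centering, as in [21], lets us include a prescribed space in the offset.

**Proposition 5.4.** *Let $V_0$ be a fixed finite dimensional space of restrictions to $\Omega$ of smooth functions on $\mathbb R^d$. Theorems 2.2 and 2.4 remain true, with constants depending on $V_0$, when the infima are taken over $V\supset V_0$ with $\dim V\le m+\dim V_0$.*

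*Proof.* Only the upper bounds need proof. Choose $p_l\in C_c^\infty(\mathbb R^d)$ whose restrictions form a basis of $V_0$, and a dual family $\eta_l\in C_c^\infty(\Omega)$. Put $Pu=\sum_l\langle u,\eta_l\rangle p_l$ and
$$\bar{\mathcal K}=(I-P)\mathcal K(I-P^*)+\sum_lp_l\otimes p_l. \tag{15}$$
This operator satisfies (1). Its quadratic form agrees with that of $\mathcal K$ on functionals annihilating $V_0$. By duality, $K$ and $\bar K$ define the same distance $|u|_0$ from $u$ to $V_0$. Since $\bar{\mathcal K}\eta_l=p_l$, we have $\|u\|_{\bar K}^2=|u|_0^2+\sum_l\langle u,\eta_l\rangle^2$.

For $V\supset V_0$, the estimator depends only on $|\cdot|_0$. We may therefore use the equivalent norm $\|u\|_*^2=|u|_0^2+\|P_0u\|^2$, where $P_0$ is the $L^2$ projection onto $V_0$. It satisfies
$$\langle f,e\rangle_*=\langle f,e\rangle_{\bar K}+\langle g_f,e\rangle,\qquad g_f=P_0f-\sum_l\langle f,\eta_l\rangle\eta_l.$$
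The map $f\mapsto g_f$ is bounded from $L^2$ to every $H^t$. Hence Theorem 3.2 holds for this inner product, with $G_f+g_f$ in place of $G_f$, and (7) holds for its integral operator. Apart from norm equivalence, Sections 5.1 and 5.2 used no other property of the kernel.

The new integral operator is the identity on $V_0$, so $V_0$ lies in one block $\mathcal H_j$. Require also that $W\perp V_0$, and replace $\Gamma$ by $\Gamma(I-P_0)$. Lemmas 5.1 and 5.2 remain valid, with at most $\dim V_0$ additional conditions on $W$. The space (13) now contains $V_0$. □

This covers thin plate splines of any real order $s>d/2$. Let $\phi(x)=\pm|x|^{2s-d}$, multiplied by $\log|x|$ if $2s-d$ is an even integer. Let $V_0$ consist of the polynomials of degree at most $k$, where $k+1>s-d/2$. With the appropriate sign,
$$\langle\phi*\nu,\nu\rangle=c\int|\hat\nu(\xi)|^2|\xi|^{-2s}d\xi,\qquad c>0,$$
for compactly supported $\nu\in H^{-s}(\mathbb R^d)$ annihilating $V_0$ [22, Chapter 8].

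Center $\phi$ as in (15), using a polynomial basis $p_l$. The resulting operator $\bar\phi$ satisfies $\langle\bar\phi\nu,\nu\rangle\gtrsim\|\nu\|_{-s,\mathbb R^d}^2$ for all compactly supported $\nu$. If $\chi\in C_c^\infty(\mathbb R^d)$ equals one near $\overline\Omega$, then
$$\chi\bar\phi\chi+(1-\chi)(1-\Delta)^{-s}(1-\chi)$$
satisfies (1). For every $V\supset V_0$, its kernel gives the same estimator as $\phi$. Proposition 5.4 therefore applies.

## 6 Error analysis for an arbitrary offset space

Let $L=S_\lambda+R$ be a linear estimator with $\operatorname{rank}R\le m$. By Proposition 2.1 this includes every offset space of dimension at most $m$. Its worst-case risk is
$$\mathrm{Bias}(L)^2+\sigma^2\|L\|_{\rm HS}^2,\qquad\mathrm{Bias}(L)=\sup_{\|f\|_\beta\le1}\|f-Lf\|,$$
where the Hilbert–Schmidt norm is that of a map from Euclidean $\mathbb R^N$ to $L^2(\Omega)$.

Put $r_1=c_0m^{-1/(d-1)}$ and $r_2=c_0m^{-1/d}$. Choose $c_0\le r_0$ so small that $\dim\mathcal J_r\ge2m$ for $r\le r_1$ and $\dim\mathcal I_r\ge2m$ for $r\le r_2$. Each of these spaces contains a normalized $f$ with $Rf=0$. For this $f$,
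$$\mathrm{Bias}(L)\gtrsim r^\beta\|f-S_\lambda f\|. \tag{16}$$
It is therefore enough to bound the error of KRR without offset from below on the whole of each test space.

### 6.1 Regression

**Lemma 6.1.** *Let $h_0\le h\le1$, $\lambda=h^{2s}$ and $f\in H^{2s}$. If $\mathcal B_h(f)\ge\kappa h^{2s}\|f\|_{2s}$ for some $\kappa>0$, then $\|f-S_\lambda f\|\ge c_\kappa\mathcal B_h(f)$.*

*Proof.* Write $u=S_\lambda f$, $e=f-u$ and $\mathcal B=\mathcal B_h(f)$. The normal equations are
$$\langle e,w\rangle_{\mathbf x}+\lambda\langle e,w\rangle_K=\lambda\langle f,w\rangle_K\qquad(w\in H^s). \tag{17}$$
By Lemma 4.2, $[e]_h\asymp\mathcal B$ and $\|e\|_{\mathbf x}\lesssim\mathcal B$. Moreover $u=\mathcal K\mu$, where $\mu=\lambda^{-1}\langle e,\cdot\rangle_{\mathbf x}$. The second sampling inequality and duality give
$$\int|\hat\mu(\xi)|^2(1+h|\xi|)^{-2t_*}d\xi\lesssim\lambda^{-2}\mathcal B^2.$$
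Split $\mu$ at the frequency $1/h$ and apply $\mathcal K$ to both parts. With $q=2s-t_*>s$, this gives $u=u_0+u_1$ and
$$\|u_0\|_{2s}\lesssim h^{-2s}\mathcal B,\qquad\|u_1\|\lesssim\mathcal B,\qquad\|u_1\|_q\lesssim h^{-q}\mathcal B.$$
The function $f-u_0=e+u_1$ has $L^2$ norm $\lesssim\mathcal B$ and $H^{2s}$ norm at most $C_\kappa h^{-2s}\mathcal B$. By interpolation, $\|e\|_q\le C_\kappa h^{-q}\mathcal B$. Interpolating once more,
$$\mathcal B\lesssim\|e\|+h^s\|e\|_s\le\|e\|+C_\kappa\|e\|^{1-s/q}\mathcal B^{s/q}.$$
The claim follows. □

**Lemma 6.2.** *Let $\lambda=h^{2s}$, $h\ge h_0$ and $h_0\le r\le r_0$, with $r_0$ small enough. For normalized $f$,*

*(i) $\|f-S_\lambda f\|\gtrsim\min\{1,h/r\}^{2s}$ if $f\in\mathcal I_r$;*

*(ii) $\|f-S_\lambda f\|\gtrsim(h/r)^{s+1/2}$ if $f\in\mathcal J_r$ and $h\le r$.*

*Proof.* In both cases $h^{2s}\|f\|_{2s}\lesssim(h/r)^{2s}$. Since $2s>s+\frac12$, part (ii) follows from Theorem 3.4 and Lemma 6.1.

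For (i), comparison with the zero function gives $\|S_\lambda f\|_K\le h^{-s}\|f\|_{\mathbf x}\lesssim h^{-s}$. Hence $|\langle f,S_\lambda f\rangle|\lesssim(r/h)^s$. If $h\ge Mr$ for a large constant $M$, this is at most $\frac12$, and so $\|f-S_\lambda f\|\ge\frac12$. If $h<Mr$, then
$$\mathcal B_h(f)\ge h^{2s}\|f\|_K^2/[f]_h\gtrsim(h/r)^{2s},$$
and Lemma 6.1 applies provided $Mr_0\le1$. □

*Proof of the lower bound in Theorem 2.2.* We use one observation twice. Suppose $h_0\le r\le r_0$ and a linear estimator $L'$ satisfies $\|f-L'f\|\le\frac12$ for all normalized $f\in\mathcal I_r$. Since $\|f\|_{\mathbf x}\lesssim1$, the map $L'$ then has at least $\dim\mathcal I_r$ singular values $\gtrsim N^{-1/2}$.

First take $L'=L$ and $r=N^{-1/(2\beta+d)}$. Either $\mathrm{Bias}(L)\gtrsim r^\beta$, or the variance is $\gtrsim r^{-d}/N$. In both cases the risk is $\gtrsim N^{-2\beta/(2\beta+d)}$. This proves the bound when $m\ge N^{d/(2\beta+d)}$. Assume now that $m$ is smaller, so that $h_0/r_2\to0$ uniformly as $N\to\infty$.

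Put $h=\lambda^{1/(2s)}$ and $\bar h=\max\{h,h_0\}$. Taking $w=e$ in (17) gives $\|e\|_K\le\|f\|_K$ and $\|e\|_{\mathbf x}\le h^s\|f\|_K$. By Lemma 4.2, $\|f-S_\lambda f\|\lesssim\bar h^s\|f\|_s$. The observation therefore applies to $S_\lambda$ with $r=M_1\bar h$, for a large constant $M_1$, whenever $r\le r_0$.

*Case 1: $M_1\bar h>r_2$.* For large $N$ we have $\bar h=h$. By (16) and Lemma 6.2(i) with $r=r_2$, we get $\mathrm{Bias}(L)^2\gtrsim m^{-2\beta/d}$. Evaluating the expression in (3) at $m^{-1/d}$ shows that $\Phi(N,m)\lesssim m^{-2\beta/d}$.

*Case 2: $M_1\bar h\le r_2$.* The map $S_\lambda$ has $n\asymp\bar h^{-d}$ singular values $\gtrsim N^{-1/2}$, with $n\ge2m$. A perturbation of rank $m$ shifts the singular values by at most $m$ places. Hence
$$\|L\|_{\rm HS}^2\gtrsim\frac1{N\bar h^d}.$$
If $h<h_0$, this is of order $1/\log N$ and dominates $\Phi(N,m)$.

If $h\ge h_0$, apply (16) and Lemma 6.2 to three spaces. The space $\mathcal I_h$ gives $\mathrm{Bias}(L)\gtrsim h^\beta$. The space $\mathcal I_{r_2}$ gives $\mathrm{Bias}(L)\gtrsim h^{2s}m^{-\gamma'}$. When $h\le r_1$, the space $\mathcal J_{r_1}$ gives $\mathrm{Bias}(L)\gtrsim h^{s+1/2}m^{-\gamma}$. When $h>r_1$, this last quantity is $\lesssim h^\beta$. Thus $\mathrm{Bias}(L)\gtrsim b_m(h)$, and (3) completes the proof. □

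### 6.2 Interpolation

*Proof of the lower bound in Theorem 2.4.* Put $h=h_0$. For $r$ a small multiple of $h$, the space $\mathcal I_r$ has dimension greater than $N$. It contains a normalized function vanishing at the nodes, so $\mathrm{Bias}(L)\gtrsim h^\beta$.

The other two terms of $b_m(h)$ are $\lesssim h^\beta$ unless $h/r_1$, respectively $h/r_2$, is small. By (16), it remains to show that for small $r$ and small $h/r$ the error $e=f-S_0f$ of a normalized $f$ satisfies
$$\|e\|\gtrsim(h/r)^{s+1/2}\quad(f\in\mathcal J_r),\qquad\|e\|\gtrsim(h/r)^{2s}\quad(f\in\mathcal I_r). \tag{18}$$

The interpolant is the restriction of $U=\mathcal K\mu$, where $\mu=\sum_ic_i\delta_{x_i}$ and $\|\mu\|_{-s,\mathbb R^d}\lesssim r^{-s}$. Put $\Lambda=h^{1/2-s}r^{-s-1/2}$. Lemma 3.1 gives $|\langle f,w\rangle_K|\lesssim\Lambda[w]_h$. Since $\|e\|_K^2=\langle f,e\rangle_K$ and $[e]_h\lesssim h^s\|e\|_K$, we obtain
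$$\|e\|_K\lesssim h^s\Lambda=(h/r)^{1/2}r^{-s}. \tag{19}$$

Fix $\psi=\Delta\psi_0$, where $\psi_0\in C_c^\infty(B(0,\theta))$ and $\psi(0)=1$. For $\mathbf z\in\mathbb R^N$ put $w_{\mathbf z}=\sum_iz_i\psi((\cdot-x_i)/h)$. Then $w_{\mathbf z}(x_i)=z_i$, and $\|w_{\mathbf z}\|_{t,\mathbb R^d}\lesssim h^{d/2-t}|\mathbf z|$ for each $t\ge-2$. Since $\sum_ic_iz_i=\langle f-e,w_{\mathbf z}\rangle_K$, we get $|\mathbf c|\lesssim h^{d/2}\Lambda$. Consequently,
$$|\mu(w)|\lesssim\Lambda\|w\|_{\mathbf x}. \tag{20}$$

*The boundary space.* Let $f\in\mathcal J_r$. Choose a real even $\rho\in C_c^\infty(B(0,\theta))$ with $\hat\rho(\xi)=1+O(|\xi|^s)$. Put $D_hw=h^{-d}\rho(\cdot/h)*\partial w$. Then
$$\langle f,\partial f\rangle_K=\langle e,\partial f\rangle_K+\mu(\partial f-D_hf)+\mu(D_hU)+\mu\big(D_h(f-U)\big).$$
By (19), the first term is $O((h/r)^{1/2}r^{-2s-1})$. Lemma 4.2 gives $\|\partial f-D_hf\|_{\mathbf x}\lesssim r^{-1}(h/r)^s$, so the second term has the same bound by (20). The operators $D_h$ are antisymmetric, and their symbols are of order one uniformly in $h$. Hence the third term equals $\frac12\mu([D_h,\mathcal K]\mu)=O(r^{-2s})$.

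The last term involves $f-U$ only on the disjoint balls $B(x_i,\theta h)\subset\Omega$, where $f-U=e$. By (20) it is $O(\Lambda h^{-1}\|e\|)$. Lemma 3.3(ii) now gives $r^{-2s-1}\lesssim\Lambda h^{-1}\|e\|$, which is the first bound in (18).

*The interior space.* Let $f\in\mathcal I_r$, and put $w=w_{\mathbf z}$ with $z_i=f(x_i)$. Then $\|w\|_{t,\mathbb R^d}\lesssim h^{-t}$ for $t\ge-2$. By (19),
$$\langle U,\mathcal K^{-1}w\rangle=\mu(w)=\mu(f)=\|f\|_K^2-\|e\|_K^2\gtrsim r^{-2s}.$$
Fix $\chi\in C_c^\infty(\Omega)$ equal to one near $\overline{B_0}$. Then $U=f-\chi e+(1-\chi)U$. For small $h$, the supports of $w$ and $1-\chi$ are a fixed distance apart. Therefore
$$\begin{aligned}|\langle U,\mathcal K^{-1}w\rangle|&\lesssim\big(\|f\|_{2s+2,\mathbb R^d}+\|U\|_{0,\mathbb R^d}\big)\|w\|_{-2,\mathbb R^d}+\|e\|\,\|w\|_{2s,\mathbb R^d}\\&\lesssim(h/r)^2r^{-2s}+h^{-2s}\|e\|.\end{aligned}$$
For small $h/r$ this gives the second bound in (18). □

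## 7 Conclusions and discussions

For Matérn-type kernels on bounded Lipschitz domains with $d\ge2$, we determined the optimal worst-case risk of KRR over $H^\beta$, $\beta>s+\frac12$, for every dimension of the offset space. Up to smoothness $2s$, the only obstruction to the minimax rate lies at the boundary. Removing it takes on the order of $N^{(d-1)/(2\beta+d)}$ unregularized functions, a fraction $N^{-1/(2\beta+d)}$ of the effective dimension. Beyond $2s$, the offset space must be comparable in size to the effective dimension.

This complements the interlacing theorem of Wang, Guo and Wu [21]. Their argument shows that separating $m$ functions from the kernel changes its effective dimension by at most $m$. Our results show that such a change can be asymptotically negligible while the risk falls by a power of $N$.

The results have several restrictions. We have not treated $d=1$ or the borderline case $\beta=s+\frac12$. The lower bounds do not cover offset spaces or regularization parameters selected from the responses, and the interpolation lower bound uses the separation of the nodes from the boundary. Finally, the space (13) is built from eigenfunctions of the integral operator and depends on $\beta$. It would be useful to find a local construction that attains the same rates and adapts to unknown smoothness.
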